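\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{url}

\let\set\mathbb
\def\O{\operatorname{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{The ranks of rectangular matrix multiplication tell finite fields apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Matrix multiplication schemes are often searched for modulo~$2$ and lifted to the integers afterwards.
  Little has been proved about how the coefficient ring affects the number of multiplications that such
  a bilinear scheme needs. In this article, we determine the order of this effect for the product of an
  $\ell\times m$-matrix with an $m\times n$-matrix, in the limit $n\to\infty$.
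  If the smallest residue field of a commutative ring has $q<\infty$ elements and $m\geq2$ is fixed,
  the optimal number of multiplications per column is $\ell+\Theta(\ell^{1/q})$.
  Over the field with $q$ elements, it is $\ell+\Theta(\ell^{1/q}m^{1-1/q})$ for all $\ell\geq m\geq2$,
  with absolute constants.
  Consequently, any two finite fields of different size disagree on the rank of some rectangular format,
  and over every field other than~$\set Z_2$ there are formats for which no optimal scheme lifts to the integers.
  For~$\set Z_2$, schemes with coefficients in $\{-1,0,1\}$ match the second term up to a constant factor.
  The lower bounds hold for every~$n$. For instance, multiplying an $n\times2$-matrix with a
  $2\times n$-matrix over $\set Z_2$ or $\set Z$ takes at least $n^2+n^{3/2}$ bilinear multiplications.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Computed by its definition, the product of an $\ell\times m$-matrix and an $m\times n$-matrix
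costs $\ell mn$ multiplications. Since \cite{strassen69}, we know that fewer are enough.
The least number of multiplications in a bilinear scheme with coefficients in a commutative ring~$K$
is called the \emph{rank} of the format $(\ell,m,n)$ over~$K$. We denote it by $R_K(\ell,m,n)$.
For square formats, the growth of the rank is described by the exponent~$\omega$, for which the bound
$\omega\leq9/4$ was recently obtained over $\set C$ \citep{openai26} and then in every
characteristic \citep{lu26}. The exponent does not change under field extensions \citep{schoenhage81},
so it cannot distinguish a field with two elements from a field with four.

For an individual format, the coefficient ring is a practical concern.
\cite{hks21} found thousands of schemes with 23 multiplications for the format $(3,3,3)$.
They solved the Brent equations over the field $\set Z_2$ and then lifted almost all solutions
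to coefficients in $\{-1,0,1\}$. They preferred these coefficients to the fractions appearing in the
families of \cite{jm86}, because an integer scheme can be used in every ring.
Searching over $\set Z_2$ or $\set Z_3$ and lifting the result has since become a standard procedure
\citep{km23,perminov26}. For the format $(3,3,3)$, we now know that the 23 multiplications of
\cite{laderman76} are optimal over $\set Z_2$ and hence over~$\set Z$ \citep{tomar26}.

The procedure raises two general questions. Does it matter over which finite field we search?
And how many multiplications does it cost to forbid denominators?
The tables of records suggest that the ring does matter. For example, there is a scheme with 47
multiplications for $(4,4,4)$ over~$\set Z_2$ \citep{fawzi22}, and there is one with 40 multiplications
for $(3,3,6)$ which divides by~$2$ \citep{smirnov13}. \cite{msy26} proved that the latter is not
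equivalent to an integer scheme. Such results concern particular schemes and do not separate the ranks.
For polynomial multiplication, it is classical that the rank depends on the field \citep{winograd77}.
For matrix multiplication, we are not aware of a format for which two finite fields had been proved
to give different ranks.

A separation needs a lower bound that is close to the truth, so it is natural to look at formats
for which the trivial bound $R_K(\ell,m,n)\geq\ell n$ is nearly attained.
\cite{hk71} gave schemes with $\lceil(3\ell n+\max(\ell,n))/2\rceil$ multiplications for $(\ell,2,n)$,
and \cite{bd76} showed that $n^2+o(n^2)$ multiplications suffice for $(n,2,n)$.
It follows from the work of \cite{lr83} that $m^{1+o(1)}$ multiplications per column suffice for $(m,m,n)$
when $n$ is large enough. In the other direction, \cite{yang26} proved
$R_K(\ell,2,n)\geq(\ell+2)n+\ell-3$ for $n\geq\ell\geq4$ and every field~$K$.
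This bound exceeds $\ell n$ by a bounded number of multiplications per column, and so do the other
published lower bounds for $(\ell,2,n)$ with $n\geq\ell$ that we know of.

We show that over a finite field the true excess is a power of~$\ell$, and that the exponent is the
reciprocal of the size of the field. The results are stated in terms of the \emph{cost per column}
\[
  \rho_K(\ell,m)=\lim_{n\to\infty}\frac{R_K(\ell,m,n)}n .
\]
By a residue field of~$K$ we mean a quotient of $K$ by a maximal ideal.

\begin{theorem}\label{thm:rings}
  Let $K$ be a commutative ring that has a finite residue field, and let $q$ be the size of its smallest
  residue field. There is an integer $t\geq1$, depending only on~$K$ and equal to~$1$ if $K$ is a field,
  such that for all $\ell\geq1$ and $m\geq2$,
  \[
    \ell+\ell^{1/q}\ \leq\ \rho_K(\ell,m)\ \leq\ \ell+2m\,(t\ell)^{1/q}.
  \]
\end{theorem}

For finite fields and for the rings $\set Z[1/N]$, we also determine the dependence on~$m$.

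\begin{theorem}\label{thm:uniform}
  Let $K$ be the field $\set F_q$ with $q$ elements, or let $K=\set Z[1/N]$ with $N\geq1$ and let $q$ be
  the smallest prime not dividing~$N$. Then for all $\ell\geq m\geq2$,
  \[
    \ell+\tfrac13\,\ell^{1/q}m^{1-1/q}\ \leq\ \rho_K(\ell,m)\ \leq\ \ell+5\,\ell^{1/q}m^{1-1/q}.
  \]
\end{theorem}

The lower bounds are not just asymptotic: they bound $R_K(\ell,m,n)/n$ for every~$n$.
The upper bounds come from schemes in which $n$ is much larger than $\ell$ and~$m$.
Nothing is claimed about the exponent~$\omega$.

For such long products, the two questions now have precise answers. With $m$ fixed, the excess over~$\ell$
has order $\ell^{1/2}$ over~$\set Z_2$, order $\ell^{1/3}$ over~$\set Z_3$, order $\ell^{1/4}$ over~$\set F_4$,
and so on. It has order $\ell^{1/2}$ over~$\set Z$, order $\ell^{1/3}$ if we may divide by~$2$, and order
$\ell^{1/5}$ if we may divide by~$6$. In particular, $\set Z_2$ is the only field that can possibly have
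the same ranks as~$\set Z$.

After fixing the notation in Section~\ref{sec:schemes}, we prove the lower bounds.
They combine a linear version of Pl\"unnecke's inequality (Sect.~\ref{sec:growth}) with the action
of the Frobenius map on a scheme (Sect.~\ref{sec:frobenius}).
For the upper bounds, we first construct schemes with coefficients in $\{-1,0,1\}$
(Sect.~\ref{sec:ternary}) and then schemes that profit from larger residue fields (Sect.~\ref{sec:ladders}).
The consequences for lifting are collected in Section~\ref{sec:comparing}.
No computer calculations are needed.

\section{Schemes and Their Cost per Column}\label{sec:schemes}

All coefficient rings are commutative with $1\neq0$. A \emph{scheme} with $r$ multiplications
for the format $(\ell,m,n)$ over~$K$ consists of three $K$-linear maps
\[
  \alpha\colon K^{\ell\times m}\to K^r,\qquad
  \beta\colon K^{m\times n}\to K^r,\qquad
  \gamma\colon K^r\to K^{\ell\times n}
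\]
such that
\begin{equation}\label{eq:scheme}
  \gamma\bigl(\alpha(A)\,\beta(B)\bigr)=AB
\end{equation}
for all $A$ and~$B$, where the product in $K^r$ is taken componentwise. The \emph{coefficients} of the
scheme are the entries of $\alpha,\beta,\gamma$ with respect to the standard bases.
A multiplication is thus always a product of a linear form in $A$ with a linear form in~$B$,
and linear operations are free.

It suffices to check \eqref{eq:scheme} when $A$ and $B$ are matrix units. This gives the Brent equations,
a system of polynomial equations over~$\set Z$ for the coefficients. A ring homomorphism $K\to L$
therefore maps schemes to schemes, so that $R_L(\ell,m,n)\leq R_K(\ell,m,n)$.
We say that a scheme over~$K$ \emph{lifts} to $\set Z$ if it is the image of a scheme over~$\set Z$.

By padding with zeros, the rank is nondecreasing in each of $\ell,m,n$.
By splitting the columns of~$B$ into two groups, it is subadditive in~$n$.
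Fekete's lemma shows that the limit $\rho_K(\ell,m)$ exists and that
\begin{equation}\label{eq:fekete}
  n\,\rho_K(\ell,m)\leq R_K(\ell,m,n)\qquad\text{for all $n$.}
\end{equation}
The same applies if we only admit integer schemes with coefficients in $\{-1,0,1\}$.
We write $\rho_\pm(\ell,m)$ for the resulting cost per column. Then $\rho_K\leq\rho_{\set Z}\leq\rho_\pm$
for every~$K$.

Each of our constructions yields a scheme for every value of a degree parameter~$d$, with some number
$v_d$ of columns. The following lemma saves us from having to find the best~$d$.

\begin{lemma}\label{lem:average}
  Let $(v_d)_{d\in\set Z}$ be a sequence of nonnegative integers of at most polynomial growth, with
  $v_0>0$ and $v_d=0$ for $d<0$. Let $s\geq1$ be an integer and $\rho,c_0,c_1,c_2\geq0$. If
  \[
    \rho\,v_d\leq c_0v_d+c_1v_{d+1}+c_2v_{d-s}\qquad\text{for all $d\geq0$,}
  \]
  then $\rho\leq c_0+c_1/x+c_2x^s$ for all $0<x\leq1$. If only finitely many $v_d$ are nonzero,
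  this holds for all $x>0$.
\end{lemma}

\begin{proof}
  Let $x>0$ be such that $G=\sum_dv_dx^d$ converges. Multiplying the inequalities by $x^d$ and adding
  them gives $\rho G\leq c_0G+c_1G/x+c_2x^sG$. The series converges for $x<1$, and the case $x=1$
  follows by continuity.
\end{proof}

\section{Bounding the Growth of Subspaces}\label{sec:growth}

In this section, $W$ is a finite-dimensional commutative algebra over a field. For subspaces $T,U$ of~$W$,
we write $TU$ for the span of all products of an element of $T$ with an element of~$U$,
and $T^q$ for the product of $q$ copies of~$T$.

The inequality of \cite{pluennecke70} says roughly that if adding a set once increases the size of another
set by a factor~$\kappa$, then adding it $q$ times increases the size of a suitable subset by a factor
of at most~$\kappa^q$. Versions for subspaces are due to \cite{lecouvey14}; see also \cite{bl17}.
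We need a version for a pair of nested subspaces, without any invertibility assumption.
The proof is that of \cite{petridis12}, with dimensions in place of cardinalities.

\begin{lemma}\label{lem:petridis}
  Let $T$ and $U'\subseteq U$ be subspaces of~$W$, and let $\kappa\geq0$ be such that
  \[
    \dim TU-\dim TU''\leq\kappa\,(\dim U-\dim U'')
  \]
  for all subspaces $U''$ with $U'\subseteq U''\subseteq U$. Then for every integer $q\geq1$,
  \[
    \dim T^qU-\dim T^qU'\leq\kappa^q(\dim U-\dim U').
  \]
\end{lemma}

\begin{proof}
  We show that every subspace $C$ of~$W$ satisfies
  \begin{equation}\label{eq:petridis}
    \dim TCU-\dim TCU'\leq\kappa\,(\dim CU-\dim CU').
  \end{equation}
  The lemma then follows by induction on~$q$, taking $C=T^{q-1}$.

  Let $c_1,\dots,c_s$ be a basis of~$C$, and set
  \[
    D_i=CU'+c_1U+\dots+c_iU,\qquad U_i=\{\,u\in U: c_iu\in D_{i-1}\,\}.
  \]
  We have $D_0=CU'$, $D_s=CU$, and $U'\subseteq U_i\subseteq U$.
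  Multiplication by $c_i$ induces an isomorphism $U/U_i\to D_i/D_{i-1}$.
  By commutativity, $TD_i=TD_{i-1}+c_iTU$ and $c_iTU_i\subseteq TD_{i-1}$.
  So multiplication by $c_i$ also induces a surjection $TU/TU_i\to TD_i/TD_{i-1}$. Therefore
  \[
    \dim TD_i-\dim TD_{i-1}\leq\dim TU-\dim TU_i\leq\kappa\,(\dim U-\dim U_i)=\kappa\,(\dim D_i-\dim D_{i-1}).
  \]
  Summing over $i$ gives~\eqref{eq:petridis}.
\end{proof}

We will use this inequality backwards, turning a lower bound for $T^q$ into a lower bound for~$T$.
In our application, different parts of a space grow at different rates, and we want to take the $q$th root
of each rate separately. To formulate this, fix a chain of subspaces
$V_0\supseteq V_1\supseteq\dots\supseteq V_k=0$ of~$W$. For a subspace $U\subseteq V_0$ and $0\leq j<k$, set
\[
  u_j(U)=\dim(U\cap V_j)-\dim(U\cap V_{j+1}).
\]
These numbers add up to $\dim U$. Since $u_j(U)$ is the dimension of the image of $U\cap V_j$ in
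$V_j/V_{j+1}$, it cannot decrease when $U$ is enlarged.

\begin{lemma}\label{lem:root}
  Let $T$ be a subspace of~$W$, let $q\geq1$ be an integer, and let $g_0,\dots,g_{k-1}>0$.
  If $\dim T^qU\geq\sum_jg_j^q\,u_j(U)$ for all subspaces $U\subseteq V_0$, then
  $\dim TU\geq\sum_jg_j\,u_j(U)$ for all subspaces $U\subseteq V_0$.
\end{lemma}

\begin{proof}
  Fix $U\neq0$. We build a chain $0=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_s=U$ in the manner of a
  Harder--Narasimhan filtration. Given $U_{i-1}$, choose $U_i$ with $U_{i-1}\subsetneq U_i\subseteq U$ such that
  \[
    \kappa_i=\frac{\dim TU_i-\dim TU_{i-1}}{\dim U_i-\dim U_{i-1}}
  \]
  is as small as possible. Choosing $U_{i+1}$ instead of $U_i$ would have given a weighted mean of
  $\kappa_i$ and $\kappa_{i+1}$, so $\kappa_1\leq\kappa_2\leq\dots\leq\kappa_s$.
  For $U_{i-1}\subseteq U''\subseteq U_i$, minimality gives
  \[
    \dim TU''-\dim TU_{i-1}\geq\kappa_i\,(\dim U''-\dim U_{i-1}),
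  \]
  with equality for $U''=U_i$. By subtraction, the pair $U_{i-1}\subseteq U_i$ satisfies the hypothesis of
  Lemma~\ref{lem:petridis} with $\kappa=\kappa_i$.

  Let $d_{i,j}=u_j(U_i)-u_j(U_{i-1})\geq0$, so that $\sum_jd_{i,j}=\dim U_i-\dim U_{i-1}$.
  Lemma~\ref{lem:petridis} and the assumption imply
  \[
    S_i:=\sum_{i'\leq i}\sum_jd_{i',j}\,(\kappa_{i'}^q-g_j^q)\ \geq\ \dim T^qU_i-\sum_jg_j^q\,u_j(U_i)\ \geq\ 0 .
  \]
  From $S_1\geq0$ we get $\kappa_1>0$. The numbers $w_i=1/(q\kappa_i^{q-1})$ are therefore positive and
  nonincreasing. The convexity of $x\mapsto x^q$ gives $\kappa_i-g_j\geq w_i(\kappa_i^q-g_j^q)$.
  With $S_0=0$ and $w_{s+1}=0$, summation by parts yields
  \[
    \dim TU-\sum_jg_j\,u_j(U)=\sum_{i,j}d_{i,j}\,(\kappa_i-g_j)
    \geq\sum_{i=1}^sw_i(S_i-S_{i-1})=\sum_{i=1}^s(w_i-w_{i+1})S_i\geq0.\qedhere
  \]
\end{proof}

\section{Exploiting the Frobenius Map}\label{sec:frobenius}

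A scheme over $\set F_q$ is also a scheme over the algebraic closure $F$ of~$\set F_q$.
What distinguishes it from other schemes over~$F$ is that its coefficients are fixed by the Frobenius map.
In the algebra $W=F^r$ we therefore have
\begin{equation}\label{eq:frobenius}
  \alpha(A)^q=\alpha(A^{(q)}),
\end{equation}
where $A^{(q)}$ is obtained from $A$ by raising each entry to the $q$th power.

Let us first see how this helps when $m=2$. Pick $\zeta\in F\setminus\set F_q$.
Let $T$ be the image under $\alpha$ of the matrices whose rows are multiples of $(1,\zeta)$, and let $V$
be the image under $\beta$ of the matrices whose columns are multiples of $(-\zeta,1)^\top$.
The product of two such matrices is zero, so $TV$ lies in the kernel of~$\gamma$, which has dimension
$r-\ell n$. By~\eqref{eq:frobenius}, the space $T^q$ contains the images of the matrices whose rows are
multiples of $(1,\zeta^q)$. This vector is not orthogonal to $(-\zeta,1)^\top$, and it follows that
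$\dim T^qU\geq\dim\gamma(T^qU)\geq\ell\dim U$ for every subspace $U\subseteq V$.
Now Lemma~\ref{lem:root} gives $r-\ell n\geq\dim TV\geq\ell^{1/q}n$.

For larger~$m$, we can use further conjugates of~$\zeta$, and we can replace scalars by blocks.

\begin{theorem}\label{thm:lower}
  Suppose that $K$ has a residue field with $q$ elements. For all positive integers $\ell,m,n,f,k$
  with $fk\leq m$,
  \[
    R_K(\ell,m,n)\ \geq\ nf\sum_{j=0}^{k-1}\Bigl(\frac\ell f\Bigr)^{1/q^j}.
  \]
  In particular, $R_K(\ell,m,n)\geq n\,\bigl(\ell+\ell^{1/q}+\ell^{1/q^2}+\dots+\ell^{1/q^{m-1}}\bigr)$.
\end{theorem}

\begin{proof}
  We may assume that $K=\set F_q$ and $m=fk$. Take a scheme with $r$ multiplications and extend it
  to~$F$. Choose $\zeta\in F$ such that the elements $\zeta_i=\zeta^{q^i}$ are distinct for $0\leq i<k$,
  and consider the $f\times m$-matrices
  \[
    \Phi_i=\bigl(I_f,\ \zeta_iI_f,\ \dots,\ \zeta_i^{k-1}I_f\bigr).
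  \]
  For $0\leq i\leq k$, define subspaces of $W=F^r$ by
  \[
    T_i=\{\,\alpha(X\Phi_i):X\in F^{\ell\times f}\,\},\qquad
    V_i=\{\,\beta(B):B\in F^{m\times n},\ \Phi_0B=\dots=\Phi_{i-1}B=0\,\}.
  \]
  We have $(X\Phi_i)^{(q)}=X^{(q)}\Phi_{i+1}$, and $X\mapsto X^{(q)}$ is bijective.
  So \eqref{eq:frobenius} shows that
  \begin{equation}\label{eq:inclusion}
    T_{i+1}\subseteq T_i^q .
  \end{equation}
  The map $\beta$ is injective by~\eqref{eq:scheme}. Stacking $\Phi_0,\dots,\Phi_{k-1}$ gives the
  Kronecker product of an invertible Vandermonde matrix with~$I_f$. Hence $\dim V_i=(k-i)fn$, and in
  particular $V_k=0$. Let the numbers $u_j(U)$ refer to the chain $V_0\supseteq\dots\supseteq V_k$,
  and set $\lambda=\ell/f$. We prove by descending induction on $i$ that
  \begin{equation}\label{eq:claim}
    \dim T_iU\ \geq\ \sum_{j=i}^{k-1}\lambda^{q^{i-j}}u_j(U)\qquad\text{for all subspaces $U\subseteq V_i$.}
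  \end{equation}
  For $i=0$ and $U=V_0$, this is the theorem, because $\dim T_0V_0\leq r$ and $u_j(V_0)=fn$.

  For $i=k$, there is nothing to prove. Let $i<k$ and assume \eqref{eq:claim} for $i+1$.
  By~\eqref{eq:inclusion}, every subspace $U'\subseteq V_{i+1}$ satisfies
  $\dim T_i^qU'\geq\sum_{j>i}(\lambda^{q^{i-j}})^q\,u_j(U')$.
  Applying Lemma~\ref{lem:root} to the chain $V_{i+1}\supseteq\dots\supseteq V_k$, we get
  \begin{equation}\label{eq:kernel}
    \dim T_iU'\geq\sum_{j>i}\lambda^{q^{i-j}}u_j(U')\qquad\text{for all subspaces $U'\subseteq V_{i+1}$.}
  \end{equation}
  Now let $U\subseteq V_i$ and $U'=U\cap V_{i+1}$, so that $u_j(U')=u_j(U)$ for $j>i$.
  We estimate the kernel and the image of $\gamma$ on $T_iU$, using
  \[
    \gamma\bigl(\alpha(X\Phi_i)\,\beta(B)\bigr)=X\Phi_iB .
  \]
  The kernel contains $T_iU'$, because $\Phi_iB=0$ whenever $\beta(B)\in V_{i+1}$.
  For the image, consider the space $E=\{\Phi_iB:\beta(B)\in U\}\subseteq F^{f\times n}$, which has
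  dimension $u_i(U)$. Let $Z\subseteq F^n$ be the span of all rows of all matrices in~$E$.
  Then $\dim E\leq f\dim Z$. The matrices $XM$ with $X\in F^{\ell\times f}$ and $M\in E$ span the space
  of all $\ell\times n$-matrices with rows in~$Z$. Thus
  $\dim\gamma(T_iU)=\ell\dim Z\geq\lambda\,u_i(U)$. Adding \eqref{eq:kernel} gives~\eqref{eq:claim}.
\end{proof}

The choice $f=1$, $k=2$ proves the lower bound in Theorem~\ref{thm:rings}.
The choice $f=\lfloor m/2\rfloor$, $k=2$ gives
\begin{equation}\label{eq:half}
  R_K(\ell,m,n)\geq n\,\bigl(\ell+\ell^{1/q}\lfloor m/2\rfloor^{1-1/q}\bigr)\qquad(m\geq2).
\end{equation}
Since $\lfloor m/2\rfloor\geq m/3$, this proves the lower bound in Theorem~\ref{thm:uniform}.

Over $\set Z_2$, and hence over~$\set Z$, the rank of $(n,2,n)$ is at least $n^2+n^{3/2}$.
For $n=2$ and $n=3$, rounding up gives $7$ and~$15$, which are the exact values found by \cite{hk71}.

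\section{Constructing Schemes with Coefficients $-1,0,1$}\label{sec:ternary}

We turn to upper bounds. Write $A=(a_{i,j})$, and let $b_1,\dots,b_m$ and $c_1,\dots,c_\ell$ be the rows
of $B$ and $C=AB$. We have to compute $c_i=\sum_ja_{i,j}b_j$.
The plan is to pack many entries of $A$ into a single operator that is cheap to apply to a row,
and to recover the individual entries from a commutation relation.
Multiplying long sums and removing the unwanted terms by a few shared corrections is also the idea behind
trilinear aggregation \citep{pan80}. Here, the cancellations are organized by an exterior algebra.

Let $m\geq2$, and let $e$ run through the $k=\ell(m-1)$ positions $(i,j)$ with $j<m$.
Let $E_d$ be the $d$th exterior power of~$\set Z^k$. It has rank $v_d=\binom kd$ and a standard basis
$(u_S)$ indexed by the sets $S$ of $d$ positions. Let $\psi_e\colon E_d\to E_{d+1}$ be the exterior product
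with the $e$th unit vector, and let $\iota_e\colon E_d\to E_{d-1}$ be the corresponding contraction.
Up to sign, these maps insert $e$ into~$S$ and delete $e$ from~$S$, and they give zero when this is not possible.
They satisfy the standard relations $\iota_e\psi_{e'}+\psi_{e'}\iota_e=\delta_{e,e'}$.
For the operator $H=\sum_ea_e\psi_e$, we thus have
\begin{equation}\label{eq:cartan}
  \iota_eH+H\iota_e=a_e .
\end{equation}
In order to apply $H$ cheaply, set $\sigma=\sum_e\psi_e$ and define a diagonal operator $\theta$ by
$\theta u_S=(\sum_{e\in S}a_e)\,u_S$. Since $\theta\psi_e-\psi_e\theta=a_e\psi_e$, we have
\begin{equation}\label{eq:commutator}
  H=\theta\sigma-\sigma\theta .
\end{equation}
Applying $\sigma$ is free, and applying $\theta$ to an element of $E_d$ takes $v_d$ multiplications.
Equation~\eqref{eq:commutator} remains true when a scalar is added to~$\theta$, and we use this freedom
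to accommodate the last column of~$A$. The resulting scheme for the format $(\ell,m,v_d)$ is as follows.

\medskip\noindent
\emph{Input:} A matrix $A=(a_{i,j})$ and rows $b_1,\dots,b_m\in E_d$\\
\emph{Output:} The rows $c_i=\sum_ja_{i,j}b_j\in E_d$ for $i=1,\dots,\ell$
\begin{enumerate}
\item For $j<m$, compute $M_j=\theta(\sigma b_j)\in E_{d+1}$.
\item For $j\leq m$, compute $M'_j=\theta b_j\in E_d$.
\item For $i\leq\ell$, set $w_i=\sum_{j<m}\iota_{i,j}b_j\in E_{d-1}$.
\item For $i\leq\ell$, compute $N_i=(\theta+a_{i,m})(\sigma w_i+b_m)\in E_d$ and
  $N'_i=(\theta+a_{i,m})\,w_i\in E_{d-1}$.
\item Return $c_i=\sum_{j<m}\iota_{i,j}(M_j-\sigma M'_j)+N_i-\sigma N'_i-M'_m$ for $i\leq\ell$.
\end{enumerate}

\begin{theorem}\label{thm:ternary}
  For all $\ell,m\geq1$, we have $\rho_\pm(\ell,m)\leq\ell+m+2\sqrt{\ell(m-1)}$.
  In particular, $\rho_K(\ell,m)\leq2(\ell+m)$ for every commutative ring~$K$.
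\end{theorem}

\begin{proof}
  The case $m=1$ is trivial, so let $m\geq2$. By~\eqref{eq:commutator},
  \[
    M_j-\sigma M'_j=Hb_j\qquad\text{and}\qquad N_i-\sigma N'_i-M'_m=Hw_i+a_{i,m}b_m .
  \]
  Step~5 therefore returns $\sum_{j<m}(\iota_{i,j}H+H\iota_{i,j})b_j+a_{i,m}b_m$, which is correct
  by~\eqref{eq:cartan}.

  Next we check the coefficients. The first factor of every multiplication is a sum of distinct entries of~$A$.
  The second factors depend on each $b_j$ through one of the maps $0$, $1$, $\sigma$, $\iota_e$, $\sigma\iota_e$.
  Up to sign, each $c_i$ depends on each of $M_j$, $M'_j$, $N_i$, $N'_i$ through one of the maps
  $1$, $\sigma$, $\iota_e$, $\iota_e\sigma$, and it does not depend on the other products.
  The matrix of $\sigma$ has entries in $\{-1,0,1\}$. So does the matrix of $\iota_e$, and it has at most
  one nonzero entry in each row and each column. Hence all coefficients are in $\{-1,0,1\}$.

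  The scheme uses $(\ell+m)v_d+(m-1)v_{d+1}+\ell v_{d-1}$ multiplications, and this number is at least
  $v_d\,\rho_\pm(\ell,m)$. Lemma~\ref{lem:average} with $x=\sqrt{(m-1)/\ell}$ gives the claim.
\end{proof}

\section{Using Larger Residue Fields}\label{sec:ladders}

If more evaluation points are available, it is better to replace the exterior algebra by a polynomial ring,
and \eqref{eq:cartan} by the product rule. For $H=\sum_ea_ez_e$ and any polynomial~$b$, we have
\[
  a_eb=\frac{\partial}{\partial z_e}(Hb)-H\frac{\partial b}{\partial z_e},
\]
and a product with $H$ can be computed by evaluation and interpolation.
With only $q$ points per variable, this goes wrong for the terms of $b$ that have degree $q-1$ in~$z_e$.
Low degrees make these terms rare, but they also make $Hb$ much longer than~$b$.
Balancing the two effects will produce the exponent~$1/q$.

\subsection{A general scheme}

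We first isolate what is needed from a single variable. Let $\Lambda$ be a free $K$-module with a finite or
infinite basis $f_0,f_1,\dots$, and let $\Lambda_j$ be the span of the $f_i$ with $i\leq j$, so that
$\Lambda_j=0$ for $j<0$. We call $\Lambda$ a \emph{ladder} if it is equipped with endomorphisms $h$
and~$\partial$, a scalar $\eta\in K$, and for each basis index~$i$ a linear form $\varepsilon_i$ and
a scalar $\xi_i\in K$, such that
\begin{itemize}
\item $h\Lambda_j\subseteq\Lambda_{j+1}$ and $\partial\Lambda_j\subseteq\Lambda_{j-1}$ for all~$j$,
\item $\varepsilon_i\circ h=\xi_i\varepsilon_i$, \ $\varepsilon_i(f_i)=1$, \ and $\varepsilon_i(f_j)=0$ for $j>i$.
\end{itemize}
One should think of $h$ as multiplication by the variable, of $\partial$ as differentiation, and of
$\varepsilon_i$ as evaluation at~$\xi_i$. We call $\eta$ the \emph{weight} of the ladder and
$P=\eta-(\partial h-h\partial)$ its \emph{defect}. Multiplying $\partial$ and $\eta$ by the same element
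of~$K$ gives another ladder, whose defect is the corresponding multiple of~$P$.

Suppose that $\Lambda^{(1)},\dots,\Lambda^{(t)}$ are ladders whose weights add up to~$1$.
Now let $e$ run through all $\ell m$ positions of~$A$, and form the tensor product of one copy
of $\Lambda^{(\tau)}$ for each pair $(e,\tau)$. We write $h_{e,\tau}$, $\partial_{e,\tau}$, $P_{e,\tau}$
for the operators acting on the factor $(e,\tau)$, and we set
\[
  H=\sum_{e,\tau}a_eh_{e,\tau},\qquad\partial_e=\sum_\tau\partial_{e,\tau},\qquad P_e=\sum_\tau P_{e,\tau}.
\]
Operators on different factors commute, so
\begin{equation}\label{eq:leibniz}
  a_e=\partial_eH-H\partial_e+a_eP_e .
\end{equation}

For a multi-index $\nu=(\nu_{e,\tau})$, let $f_\nu$ and $\varepsilon_\nu$ be the corresponding tensor
products of basis vectors and of linear forms, and let $|\nu|$ be the sum of the entries of~$\nu$.
Let $Q_d$ be the span of the $f_\nu$ with $|\nu|\leq d$, and let $v_d$ be its rank.
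Then $v_d\leq(d+1)^{\ell mt}$ for $d\geq0$, and we have $HQ_d\subseteq Q_{d+1}$ and $\partial_eQ_d\subseteq Q_{d-1}$.

We have $\varepsilon_\nu(f_\nu)=1$, and $\varepsilon_\nu(f_{\nu'})=0$ unless $\nu'\leq\nu$ componentwise.
The forms $\varepsilon_\nu$ with $|\nu|\leq d$ are therefore a basis of the dual of~$Q_d$.
For $b\in Q_d$, the element $Hb\in Q_{d+1}$ can thus be recovered linearly from the values
\[
  \varepsilon_\nu(Hb)=\Bigl(\sum_{e,\tau}\xi^{(\tau)}_{\nu_{e,\tau}}a_e\Bigr)\cdot\varepsilon_\nu(b),
  \qquad|\nu|\leq d+1 .
\]
Computing $Hb$ in this way takes $v_{d+1}$ multiplications. We obtain the following scheme for the
format $(\ell,m,v_d)$.

\medskip\noindent
\emph{Input:} A matrix $A=(a_{i,j})$ and rows $b_1,\dots,b_m\in Q_d$\\
\emph{Output:} The rows $c_i=\sum_ja_{i,j}b_j\in Q_d$ for $i=1,\dots,\ell$
\begin{enumerate}
\item For $j\leq m$, compute $M_j=Hb_j\in Q_{d+1}$.
\item For $i\leq\ell$, set $w_i=\sum_j\partial_{i,j}b_j\in Q_{d-1}$ and compute $N_i=Hw_i\in Q_d$.
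\item For $i\leq\ell$, compute the correction $r_i=\sum_ja_{i,j}P_{i,j}b_j$.
\item Return $c_i=\sum_j\partial_{i,j}M_j-N_i+r_i$ for $i\leq\ell$.
\end{enumerate}
The scheme is correct by~\eqref{eq:leibniz}. Steps 1 and~2 take $mv_{d+1}+\ell v_d$ multiplications.
It remains to find ladders for which step~3 is cheap.

\subsection{Arbitrary rings}

Fix an integer $q\geq2$. We construct a ladder from $q$ points $\xi_0,\dots,\xi_{q-1}$, taking care not to
divide by their differences. To begin with, let the points be indeterminates over~$\set Z$.
Set $D=\prod_{j<i}(\xi_i-\xi_j)$, and consider the Newton polynomials $\pi_j=\prod_{i<j}(z-\xi_i)$.
Let $\Lambda$ be the $\set Z[\xi_0,\dots,\xi_{q-1}]$-module spanned by the polynomials
\[
  f_j=\pi_j/D^j\qquad(0\leq j<q).
\]
Let $h$ be multiplication by $z$ modulo~$\pi_q$. Then $hf_j=\xi_jf_j+Df_{j+1}$, where $f_q=0$.
Let $\varepsilon_i$ be evaluation at~$\xi_i$ divided by $f_i(\xi_i)$. Then $\varepsilon_i\circ h=\xi_i\varepsilon_i$,
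and $\varepsilon_i(f_j)=0$ for $j>i$. For $j\leq i$,
\[
  \varepsilon_i(f_j)=\prod_{j\leq s<i}\frac D{\xi_i-\xi_s}\in\set Z[\xi_0,\dots,\xi_{q-1}].
\]
Finally, let $\partial=D^{q-1}\frac d{dz}$ and $\eta=D^{q-1}$. The $\pi_i$ are monic, so $\pi_j'$ is a
linear combination of $\pi_0,\dots,\pi_{j-1}$ over $\set Z[\xi_0,\dots,\xi_{q-1}]$.
Since $D^{q-1}\pi_i/D^j=D^{q-1-j+i}f_i$, it follows that $\partial\Lambda_j\subseteq\Lambda_{j-1}$.
So $\Lambda$ is a ladder. On $\Lambda_{q-2}$, multiplication by~$z$ involves no reduction, and the
product rule shows that the defect vanishes there.

All these properties are polynomial identities between the matrices of $h$, $\partial$, and the~$\varepsilon_i$.
They survive the substitution of arbitrary elements of~$K$ for the~$\xi_i$. For every $\xi\in K^q$, we thus
have a ladder of rank $q$ and weight $D(\xi)^{q-1}$ whose defect vanishes on~$\Lambda_{q-2}$.

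\begin{proposition}\label{prop:rings}
  Let $q\geq2$ be an integer, and suppose that every residue field of $K$ has at least $q$ elements.
  There is an integer $t\geq1$, depending only on $K$ and $q$ and equal to~$1$ if $K$ is a field, such that
  \[
    \rho_K(\ell,m)\leq\ell+m/x+t\ell m\,x^{q-1}
  \]
  for all $\ell,m\geq1$ and $0<x\leq1$. In particular, $\rho_K(\ell,m)\leq\ell+2m\,(t\ell)^{1/q}$.
\end{proposition}

\begin{proof}
  For each maximal ideal of~$K$, there are $q$ elements of $K$ that are distinct modulo this ideal.
  So the elements $D(\xi)^{q-1}$ with $\xi\in K^q$ generate the unit ideal, and $1$ is a linear combination
  of finitely many of them, say~$t$. For a field, one of them suffices. After rescaling, we have $t$ ladders
  of rank~$q$ whose weights add up to~$1$ and whose defects vanish on $\Lambda_{q-2}$.

  For $b\in Q_d$, the element $P_{e,\tau}b$ depends only on the coefficients in $b$ of those $f_\nu$ for which
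  $\nu_{e,\tau}=q-1$. There are at most $v_{d-q+1}$ such~$\nu$, as we see by replacing the entry $q-1$ by~$0$.
  So $a_eP_{e,\tau}b$ can be computed with $v_{d-q+1}$ multiplications, and step~3 takes at most
  $t\ell m\,v_{d-q+1}$. By~\eqref{eq:fekete},
  \[
    \rho_K(\ell,m)\,v_d\leq\ell v_d+mv_{d+1}+t\ell m\,v_{d-q+1}.
  \]
  Lemma~\ref{lem:average} gives the first claim, and $x=(t\ell)^{-1/q}$ gives the second.
\end{proof}

This completes the proof of Theorem~\ref{thm:rings}. If $K$ is an infinite field, the proposition applies
with $t=1$ for every~$q$. Letting first $q\to\infty$ and then $x\to1$, we obtain the limiting case
\begin{equation}\label{eq:infinite}
  \rho_K(\ell,m)\leq\ell+m\qquad\text{for infinite fields $K$.}
\end{equation}

\subsection{Making the bound uniform}

So far, we have paid for the correction of every entry of $A$ separately, which is wasteful when $m$ is large.
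We can do better with a ladder of weight~$1$ whose defect lowers the degree:
\begin{equation}\label{eq:lowering}
  P\Lambda_j\subseteq\Lambda_{j-q+1}\qquad\text{for all $j$.}
\end{equation}

\begin{lemma}\label{lem:ladders}
  Let $q\geq2$. A ladder of weight~$1$ with property~\eqref{eq:lowering} exists if $K=\set F_q$, and also if
  $(q-1)!$ is invertible in~$K$.
\end{lemma}

\begin{proof}
  For $K=\set F_q$, take the ladder constructed above, with $\xi_0,\dots,\xi_{q-1}$ running through~$\set F_q$.
  Then $D\neq0$, so $\Lambda$ is the space of polynomials of degree less than~$q$, and $\eta=D^{q-1}=1$.
  The defect vanishes on $\Lambda_{q-2}$. Since $\pi_q=z^q-z$, we have $hz^{q-1}=z$, and so
  \[
    Pz^{q-1}=z^{q-1}-1+(q-1)z^{q-1}=-1\in\Lambda_0 .
  \]

  For the second case, start with the $\set Z$-module spanned by the binomial polynomials $f_j=\binom zj$,
  $j\geq0$. Let $h$ be multiplication by~$z$, so that $hf_j=jf_j+(j+1)f_{j+1}$, and let $\varepsilon_i$ be
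  evaluation at $\xi_i=i$. The difference operator $\Delta f(z)=f(z+1)-f(z)$ maps $f_j$ to $f_{j-1}$
  and $f_0$ to~$0$. It satisfies $\Delta h-h\Delta=1+\Delta$, and hence
  $\Delta^sh-h\Delta^s=s\Delta^{s-1}(1+\Delta)$. Extend the scalars to~$K$ and let $\partial$ be the
  truncated logarithm $\sum_{s=1}^{q-1}(-1)^{s-1}\Delta^s/s$. Then
  \[
    \partial h-h\partial=(1+\Delta)\sum_{s=1}^{q-1}(-\Delta)^{s-1}=1-(-\Delta)^{q-1},
  \]
  so with $\eta=1$ the defect is $(-\Delta)^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
  The lower bound was shown in~\eqref{eq:half}. For $K=\set Z[1/N]$, all primes below $q$ divide~$N$,
  so Lemma~\ref{lem:ladders} applies to both kinds of rings. We run the general scheme with $t=1$ and the
  ladder from the lemma. By~\eqref{eq:lowering}, all corrections $r_i$ lie in $Q_{d-q+1}$.
  Step~3 therefore multiplies the vector $(b_1,\dots,b_m)$ by a matrix of size $\ell v_{d-q+1}\times mv_d$
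  whose entries are linear forms in~$A$.

  Suppose now that $B$ has $nv_d$ columns, and split them into $n$ groups. We perform steps 1 and~2 for
  each group. The matrix in step~3 is the same for all groups, so all instances of this step together form
  one matrix product. Hence
  \[
    R_K(\ell,m,nv_d)\leq n\,(\ell v_d+mv_{d+1})+R_K(\ell v_{d-q+1},\,mv_d,\,n),
  \]
  where the last term is absent if $v_{d-q+1}=0$. Divide by~$n$, let $n\to\infty$, and apply
  Theorem~\ref{thm:ternary} to the last term. This gives
  \[
    \rho_K(\ell,m)\,v_d\leq(\ell+2m)\,v_d+mv_{d+1}+2\ell\,v_{d-q+1}.
  \]
  By Lemma~\ref{lem:average} with $x=(m/\ell)^{1/q}$,
  \[
    \rho_K(\ell,m)\leq\ell+2m+3\,\ell^{1/q}m^{1-1/q}\leq\ell+5\,\ell^{1/q}m^{1-1/q}.\qedhere
  \]
\end{proof}

\section{Comparing Coefficient Rings}\label{sec:comparing}

We return to the questions from the introduction. First, the choice of the finite field matters:
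every increase in the number of elements lowers the rank of some format, whatever the characteristics are.

\begin{corollary}\label{cor:fields}
  Let $L$ be a field with more than $q$ elements, where $q$ is a prime power, and let $\ell>4^{q(q+1)}$. Then
  $R_L(\ell,2,n)<R_{\set F_q}(\ell,2,n)$ for all sufficiently large~$n$.
  In particular, a field that has the same rank as $\set F_q$ for every format is isomorphic to~$\set F_q$.
\end{corollary}

\begin{proof}
  Proposition~\ref{prop:rings}, applied with $q+1$, and Theorem~\ref{thm:lower} give
  \[
    \rho_L(\ell,2)\leq\ell+4\ell^{1/(q+1)}<\ell+\ell^{1/q}\leq\rho_{\set F_q}(\ell,2).
  \]
  To exclude a field with fewer than $q$ elements, exchange the roles of the two fields.
\end{proof}

Second, if the aim is a scheme that works in every ring, then $\set Z_2$ is the right field for the search.
Over any other field, there are formats for which every attempt to lift an optimal scheme must fail.
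Over~$\set Z_2$, the excess in the cost per column is within a constant factor of what the coefficients
$-1,0,1$ of \cite{hks21} achieve.

\begin{corollary}\label{cor:lifting}
  \begin{enumerate}
  \item Suppose that $\set Z_2$ is not a residue field of~$K$. If $\ell$ is sufficiently large and $n$ is
    sufficiently large in terms of~$\ell$, then no optimal scheme for $(\ell,2,n)$ over~$K$ lifts to~$\set Z$.
  \item For all $\ell\geq m\geq2$, we have $\rho_\pm(\ell,m)-\ell\leq3\sqrt3\,\bigl(\rho_{\set Z_2}(\ell,m)-\ell\bigr)$.
    For $m=2$,
    \[
      \ell+\sqrt\ell\ \leq\ \rho_{\set Z_2}(\ell,2)\ \leq\ \rho_{\set Z}(\ell,2)\ \leq\ \rho_\pm(\ell,2)\ \leq\ \ell+2\sqrt\ell+2 .
    \]
  \end{enumerate}
\end{corollary}

\begin{proof}
  In part~1, all residue fields of $K$ have at least three elements, so $\rho_K(\ell,2)\leq\ell+\O(\ell^{1/3})$
  by Proposition~\ref{prop:rings}. On the other hand, an integer scheme has at least $(\ell+\sqrt\ell)\,n$
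  multiplications. In part~2, we have $\rho_{\set Z_2}(\ell,m)-\ell\geq\sqrt{\ell m/3}$ by~\eqref{eq:half} and
  $\rho_\pm(\ell,m)-\ell\leq3\sqrt{\ell m}$ by Theorem~\ref{thm:ternary}. The displayed chain is the case $m=2$
  of \eqref{eq:half} and Theorem~\ref{thm:ternary}.
\end{proof}

Third, denominators are useful, and no finite set of primes is enough to write down optimal rational
schemes for all formats.

\begin{corollary}\label{cor:denominators}
  Let $p$ be a prime and $\ell>2^p$. For all sufficiently large~$n$, every optimal scheme for $(\ell,2,n)$
  over $\set Q$ has a coefficient whose denominator is divisible by~$p$.
\end{corollary}

\begin{proof}
  A scheme without such a coefficient can be reduced modulo~$p$, so it has at least $(\ell+\ell^{1/p})\,n$
  multiplications. But $\rho_{\set Q}(\ell,2)\leq\ell+2<\ell+\ell^{1/p}$ by~\eqref{eq:infinite}.
\end{proof}

When $\ell=m$, the loss caused by forbidding denominators reaches the leading term.
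If $m$ is a multiple of~$8$, then Theorem~\ref{thm:lower} with $k=8$ and $f=m/8$ gives
$\rho_{\set Z_2}(m,m)\geq\frac m8\sum_{j=0}^78^{1/2^j}>2.25\,m$. Together with \eqref{eq:infinite} and
Theorem~\ref{thm:ternary}, we get
\[
  \rho_{\set Q}(m,m)\leq2m\qquad\text{and}\qquad2.25\,m<\rho_{\set Z}(m,m)\leq4m .
\]

\section{Concluding Remarks}

We have determined the order of the second term in the cost per column, but not its constant.
For $\set Z_2$ and $m=2$, the quotient $(\rho_{\set Z_2}(\ell,2)-\ell)/\sqrt\ell$ lies between $1$ and $2+o(1)$,
and we do not know whether it converges. We also do not know whether there is a format for which the rank
over $\set Z_2$ is smaller than the rank over~$\set Z$. Our lower bound cannot detect such a difference,
since it only looks at an integer scheme modulo a prime.

The separations rely on schemes with very many columns. The first construction has $n=\binom{\ell(m-1)}d$,
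and the numbers in the second are of a similar kind. It would be interesting to know the smallest format
for which $\set Z_2$ and $\set Z_3$ give different ranks, and whether there is a square one.
Finally, Theorem~\ref{thm:rings} is sensitive to the size of a residue field but not to its characteristic.
Whether two algebraically closed fields can disagree on the rank of matrix multiplication is a question
that our arguments do not answer.

\begin{thebibliography}{23}

\bibitem[{Beck and Lecouvey(2017)}]{bl17}
Beck, V., Lecouvey, C., 2017. Additive combinatorics methods in associative algebras.
Confluentes Mathematici 9~(1), 3--27.

\bibitem[{Brockett and Dobkin(1976)}]{bd76}
Brockett, R.~W., Dobkin, D., 1976. The number of multiplications required for matrix multiplication.
SIAM J. Comput. 5~(4), 624--628.

\bibitem[{Fawzi et~al.(2022)}]{fawzi22}
Fawzi, A., et~al., 2022. Discovering faster matrix multiplication algorithms with reinforcement learning.
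Nature 610, 47--53.

\bibitem[{Heule et~al.(2021)Heule, Kauers, and Seidl}]{hks21}
Heule, M. J.~H., Kauers, M., Seidl, M., 2021. New ways to multiply $3\times3$-matrices.
Journal of Symbolic Computation 104, 899--916.

\bibitem[{Hopcroft and Kerr(1971)}]{hk71}
Hopcroft, J.~E., Kerr, L.~R., 1971. On minimizing the number of multiplications necessary for matrix
multiplication. SIAM J. Appl. Math. 20~(1), 30--36.

\bibitem[{Johnson and McLoughlin(1986)}]{jm86}
Johnson, R.~W., McLoughlin, A.~M., 1986. Noncommutative bilinear algorithms for $3\times3$ matrix
multiplication. SIAM J. Comput. 15~(2), 595--603.

\bibitem[{Kauers and Moosbauer(2023)}]{km23}
Kauers, M., Moosbauer, J., 2023. Flip graphs for matrix multiplication.
In: Proceedings of ISSAC'23. ACM, pp. 381--388.

\bibitem[{Laderman(1976)}]{laderman76}
Laderman, J.~D., 1976. A noncommutative algorithm for multiplying $3\times3$ matrices using 23
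multiplications. Bulletin of the American Mathematical Society 82~(1), 126--128.

\bibitem[{Lecouvey(2014)}]{lecouvey14}
Lecouvey, C., 2014. Pl\"unnecke and Kneser type theorems for dimension estimates.
Combinatorica 34~(3), 331--358.

\bibitem[{Lotti and Romani(1983)}]{lr83}
Lotti, G., Romani, F., 1983. On the asymptotic complexity of rectangular matrix multiplication.
Theoretical Computer Science 23~(2), 171--185.

\bibitem[{L\"u(2026)}]{lu26}
L\"u, H., 2026. Polynomial separation of a shared tensor leg and matrix multiplication in arbitrary
characteristic. ArXiv 2610.18914.

\bibitem[{Moran et~al.(2026)Moran, Schwartz, and Yuan}]{msy26}
Moran, Y., Schwartz, O., Yuan, S., 2026. Complex to rational fast matrix multiplication. ArXiv 2602.13171.

\bibitem[{OpenAI(2026)}]{openai26}
OpenAI, 2026. An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, \url{https://github.com/openai/math}.

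\bibitem[{Pan(1980)}]{pan80}
Pan, V.~Y., 1980. New fast algorithms for matrix operations. SIAM J. Comput. 9~(2), 321--342.

\bibitem[{Perminov(2026)}]{perminov26}
Perminov, A.~I., 2026. Fast matrix multiplication in small formats: discovering new schemes with an
open-source flip graph framework. ArXiv 2603.02398.

\bibitem[{Petridis(2012)}]{petridis12}
Petridis, G., 2012. New proofs of Pl\"unnecke-type estimates for product sets in groups.
Combinatorica 32~(6), 721--733.

\bibitem[{Pl\"unnecke(1970)}]{pluennecke70}
Pl\"unnecke, H., 1970. Eine zahlentheoretische Anwendung der Graphentheorie.
J. Reine Angew. Math. 243, 171--183.

\bibitem[{Sch\"onhage(1981)}]{schoenhage81}
Sch\"onhage, A., 1981. Partial and total matrix multiplication. SIAM J. Comput. 10~(3), 434--455.

\bibitem[{Smirnov(2013)}]{smirnov13}
Smirnov, A.~V., 2013. The bilinear complexity and practical algorithms for matrix multiplication.
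Computational Mathematics and Mathematical Physics 53~(12), 1781--1795.

\bibitem[{Strassen(1969)}]{strassen69}
Strassen, V., 1969. Gaussian elimination is not optimal. Numerische Mathematik 13~(4), 354--356.

\bibitem[{Tomar(2026)}]{tomar26}
Tomar, T.~S., 2026. The rank of $3\times3$ matrix multiplication over $\set F_2$ is 23. ArXiv 2610.11823.

\bibitem[{Winograd(1977)}]{winograd77}
Winograd, S., 1977. Some bilinear forms whose multiplicative complexity depends on the field of constants.
Mathematical Systems Theory 10, 169--180.

\bibitem[{Yang(2026)}]{yang26}
Yang, J., 2026. New lower bounds on tensor rank of $(n,2,m)$ matrix multiplication with GPT-6.
ArXiv 2609.14393.

\end{thebibliography}

\end{document}
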